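\documentclass[12pt]{article}

\usepackage[top=1.1in, bottom=1.2in, left=0.8in, right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Law}{\mathcal L}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Two Pathwise Inequalities Separate Score Accuracy from Numerical Stability in Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou showed that a smooth score field can be arbitrarily accurate under the forward marginals, and drive a stable and nearly exact reverse-time process, while its Euler--Maruyama sampler converges weakly and diverges in every Wasserstein distance.  We give a short proof of the full theorem from two inequalities that hold for every continuous noise path.  The first bounds the forward, exact and learned processes by one explicit random variable.  The second bounds the $q$th moment of the $K$-step sampler from below by a moment of its initial value whose order grows exponentially in $K$.  The proof uses no stochastic calculus, no convergence theorem for stochastic schemes and no rare-event estimate.  It works in every dimension, gives almost sure convergence, and determines the logarithm of the diverging moments to leading order.
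\end{abstract}

\section{Introduction}

A diffusion model is trained so that a learned score $\widehat s_t$ is close to the true score $s_t$ in $L^2(p_t)$, where $p_t$ is the law of the noised data.  Samples are then drawn by running an Euler--Maruyama chain with drift $\widehat s_t$.  Zhou \cite[Theorem~3.1]{zhou2026} proved that this \emph{on-path} accuracy gives no control over the moments of the chain.  His example adds an inward drift of size $\lambda|x|^{1+\alpha}$ to the true score far from the origin.  The continuous-time process hardly changes and the chain converges to it in probability, but all positive moments of the chain tend to infinity as the grid is refined.

Zhou's proof has three substantial parts.  The continuous process is controlled by a family of Lyapunov functions, It\^o's formula and stopping times.  Convergence of the chain is imported from the globally Lipschitz theory through a truncated equation and a truncated chain.  Divergence is obtained by building an event that constrains the initial value and every noise increment, and then weighing its probability against the growth of the chain on it.  One may ask:

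``How much of this probabilistic work does the theorem need?''

All three parts can be replaced by arguments along a fixed noise path.  Let $Z$ be the learned process and $Y_0^{(K)}$ the output of the $K$-step chain, both started at $X_T\sim p_T$.  We show that
\[
\sup_u|Z_u|\le H,
\qquad
\max\{1,|Y_0^{(K)}|\}\ge\left(\frac{|X_T|}{L}\right)^{(1+\alpha)^K}.
\]
Here $H$ has all moments and does not depend on the perturbation, while $L$ is of order $K^{1/\alpha}$ and does not depend on $X_T$.  The first inequality gives nonexplosion, moments and closeness in total variation together.  The second, raised to the power $q$ and averaged, compares $L$ with the $L^r$ norm of $X_T$ for $r=q(1+\alpha)^K$.  That norm is of order $\sqrt r$, which is exponentially large in $K$, and so the moments diverge.  Convergence of the chain is the textbook estimate for ordinary differential equations, because the noise cancels in the error.

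The counterexample is Zhou's, and we keep his dominated convergence, coupling and Minkowski arguments.  Brosse and Dalalyan \cite{brosse2026} discuss its consequences for sampler error bounds.  The observation that explicit Euler steps overshoot and grow double exponentially under a superlinear drift underlies the divergence theorem of Hutzenthaler, Jentzen and Kloeden \cite{hjk2011}, which has long-time precursors in \cite{roberts1996,msh2002}.  Their later version \cite[Theorem~2.1]{hjk2013} lets a random initial value trigger the growth, and is the closest earlier result to our Step~4.  Liu and Wu \cite{liuwu2026} recently treated stochastic partial differential equations.  Our one-step overshoot estimate is of the kind used in \cite{hjk2011,hjk2013,zhou2026,liuwu2026}.  Those four proofs apply it on a rare event, whose probability they then bound from below.  We put the noise into the threshold $L$ instead, so that the iterated estimate holds on the whole sample space and can be integrated.  Solving a stochastic equation path by path goes back at least to Doss \cite{doss1977} and Sussmann \cite{sussmann1978}, and pathwise Euler convergence is known in much greater generality \cite{gyongy1998}.  None of these results is used below.

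\section{Setup}

Fix $d\ge1$, times $0<\delta<T<\infty$, and a probability law $\mu_0$ supported in $\{x\in\R^d:|x|\le M\}$.  Let $X_0\sim\mu_0$, $g\sim N(0,I_d)$ and a standard Brownian motion $(B_u)_{0\le u\le T-\delta}$ be independent.  The noised data $X_t=X_0+\sqrt t\,g$ have law $p_t=\mu_0*N(0,tI_d)$, whose density is positive and smooth in $(t,x)$ for $t>0$.  Differentiating the Gaussian kernel gives
\begin{equation}
s_t(x)=\nabla\log p_t(x)=\frac{D_t(x)-x}{t},
\qquad
D_t(x)=\E[X_0\mid X_t=x],
\qquad
|D_t(x)|\le M.
\label{eq:tweedie}
\end{equation}

For $R>0$, a \emph{cutoff} is an even function $\chi_R\in C^\infty(\R;[0,1])$ that equals $0$ on $[-R,R]$ and $1$ outside $[-R-1,R+1]$.  Given $\lambda,\alpha>0$, Zhou's score field is the smooth function
\begin{equation}
\widehat s_t(x)=s_t(x)-\lambda\chi_R(|x|)\,|x|^\alpha x,
\qquad t\in[\delta,T].
\label{eq:field}
\end{equation}
The learned and exact reverse-time processes solve, for $0\le u\le T-\delta$,
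\begin{equation}
dZ_u=\widehat s_{T-u}(Z_u)\,du+dB_u,
\qquad
dU_u=s_{T-u}(U_u)\,du+dB_u,
\qquad
Z_0=U_0=X_T.
\label{eq:sde}
\end{equation}

Put $\ell=\log(T/\delta)$.  The geometric grid with $K$ steps is $t_j=\delta e^{j\ell/K}$, $0\le j\le K$.  Its steps $h_j=t_{j+1}-t_j=t_j(e^{\ell/K}-1)$ satisfy
\begin{equation}
h_j\ge\frac{\delta\ell}{K},
\qquad
\rho_j:=\frac{h_j}{t_{j+1}}\in(0,1),
\qquad
\max_jh_j\to0\quad\text{as }K\to\infty.
\label{eq:grid}
\end{equation}
The Euler--Maruyama chain $Y=Y^{(K)}$ starts at $Y_K=X_T$ and descends to $Y_0$ by
\begin{equation}
Y_j=Y_{j+1}+h_j\widehat s_{t_{j+1}}(Y_{j+1})+\Delta_j,
\qquad
\Delta_j=B_{T-t_j}-B_{T-t_{j+1}}.
\label{eq:euler}
\end{equation}

Finally, define
\[
N=\max_{0\le u\le T-\delta}|B_u|,
\qquad
H=M+\sqrt T\,|g|+2N.
\]
There are constants $c_0,C_0>0$ such that, for all large $r$,
\begin{equation}
c_0\sqrt r\le\|X_T\|_{L^r}\le\|H\|_{L^r}\le C_0\sqrt r.
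\label{eq:gauss}
\end{equation}
Indeed, the first coordinate of $g$ has $\|g_1\|_{L^r}\sim\sqrt{r/e}$ by Stirling's formula, and $\sqrt T|g_1|-M\le|X_T|\le H$.  Also, $N$ is at most the sum of the maxima of the $2d$ signed coordinates of $B$, each distributed as $\sqrt{T-\delta}\,|g_1|$ by the reflection principle.

We use the basic theory of the equation $\dot V=f(u,V)$, with $f$ continuous and locally Lipschitz in $V$ uniformly in $u$ \cite[Chapter~II]{hartman}.  Each initial value gives a unique maximal solution.  If that solution is bounded, it is global, and it depends continuously on the initial value and on $f$.

\paragraph{Notation.}  The Euclidean norm is $|\cdot|$, and $\Law(\cdot)$ is the law of a random variable or path.  We set $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.  The $p$-Wasserstein distance is $W_p$, and $\mathcal P_p(\R^d)$ is the set of laws with a finite $p$th moment.

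\section{The counterexample along a fixed noise path}

Since the noise in \eqref{eq:sde} and \eqref{eq:euler} is additive, both equations make sense for each continuous path $B$.  Our two inequalities depend on that path only through the number $N$.

\subsection{Weak convergence and Wasserstein divergence}

With $d=1$ and $K=2^m$, the following statement contains all of \cite[Theorem~3.1]{zhou2026}.  For general $d$ it contains the higher-dimensional extension \cite[Corollary~3.2]{zhou2026}.

\begin{theorem}[Zhou's separation]
\label{thm:main}
Let $\eps,\eta,\lambda,\alpha>0$.  For every sufficiently large $R$ and every cutoff $\chi_R$, the field \eqref{eq:field} satisfies the following.
\begin{enumerate}
\item \emph{Score error.}  $\sup_{t\in[\delta,T]}\E_{p_t}|\widehat s_t-s_t|^2\le\eps$.

\item \emph{Continuous dynamics.}  For some $c,C>0$,
\begin{equation}
x\cdot\widehat s_t(x)\le C-c|x|^{2+\alpha},
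\qquad x\in\R^d,\quad t\in[\delta,T].
\label{eq:coercive}
\end{equation}
The equation for $Z$ has a unique nonexplosive strong solution, and $\E\sup_u|Z_u|^q<\infty$ for all $q>0$.  The path laws satisfy $\TV(\Law(Z),\Law(U))\le\eta$.

\item \emph{Discrete dynamics.}  As $K\to\infty$, we have $Y_0^{(K)}\to Z_{T-\delta}$ almost surely, hence in probability and in law.  However, for all $q>0$, $p\ge1$ and $\nu\in\mathcal P_p(\R^d)$,
\[
\E|Y_0^{(K)}|^q\longrightarrow\infty,
\qquad
W_p\bigl(\Law(Y_0^{(K)}),\nu\bigr)\longrightarrow\infty.
\]
The admissible targets $\nu$ include $\Law(Z_{T-\delta})$, $p_\delta$ and $\mu_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\medskip\noindent\textbf{Step 1: bound all three processes by $H$.}\quad
Fix a sample point and any $R>0$.  By \eqref{eq:tweedie}, the field pulls each $x$ toward a point $z$ of the ball of radius $M$:
\[
\widehat s_t(x)=a\,(z-x),
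\qquad
a=\frac1t+\lambda\chi_R(|x|)|x|^\alpha,
\qquad
z=\frac{D_t(x)}{ta}.
\]
In terms of $V=Z-B$, the equation for $Z$ is the ordinary differential equation $\dot V_u=\widehat s_{T-u}(V_u+B_u)$ with $V_0=X_T$.  Along its maximal solution,
\[
V\cdot\dot V=a\,V\cdot(z-B-V)\le a\,|V|\,(M+N-|V|).
\]
So $|V|$ decreases whenever it exceeds $M+N$, and $|V|\le\max\{|X_T|,M+N\}\le H-N$.  The solution is therefore global.  As $Z_u$ is a continuous function of $X_T$ and $B|_{[0,u]}$, the process $Z$ is the unique strong solution.  The same argument with $\lambda=0$ applies to $U$, and $|X_t|\le H$ by definition.  Thus
\begin{equation}
|X_t|,\ |U_u|,\ |Z_u|\ \le\ H
\qquad\text{for all }t\le T\text{ and }u\le T-\delta.
\label{eq:envelope}
\end{equation}
By \eqref{eq:gauss}, the suprema of all three processes have moments of every order.

\medskip\noindent\textbf{Step 2: choose the radius.}\quad
If $H\le R$, then $U$ stays where $\widehat s=s$, so $Z=U$ by uniqueness.  Hence \eqref{eq:envelope} gives
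\[
\TV(\Law(Z),\Law(U))\le\Pp(H>R),
\qquad
\E_{p_t}|\widehat s_t-s_t|^2\le\lambda^2\,\E\bigl[H^{2+2\alpha}\mathbf 1_{\{H>R\}}\bigr].
\]
Since $H$ does not depend on $R$, the right sides are at most $\eta$ and $\eps$ for all large $R$, by dominated convergence.  Moreover $x\cdot s_t(x)\le(M|x|-|x|^2)/t\le M^2/\delta$, so \eqref{eq:coercive} holds with $c=\lambda$ and $C=M^2/\delta+\lambda(R+1)^{2+\alpha}$.

\medskip\noindent\textbf{Step 3: cancel the noise in the Euler error.}\quad
Fix a sample point.  Let $\Lambda\ge1$ be a common Lipschitz constant of the maps $\widehat s_t$ on the ball of radius $H+1$.  Let $\omega_K$ be the largest oscillation of the continuous function $t\mapsto\widehat s_t(Z_{T-t})$ on a grid interval, so that $\omega_K\to0$.  Put $e_j=|Y_j-Z_{T-t_j}|$.  If $e_{j+1}\le1$, subtracting \eqref{eq:sde} from \eqref{eq:euler} gives
\[
e_j
\le e_{j+1}+\int_{t_j}^{t_{j+1}}\bigl|\widehat s_{t_{j+1}}(Y_{j+1})-\widehat s_t(Z_{T-t})\bigr|\,dt
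\le e_{j+1}+\Lambda h_j(e_{j+1}+\omega_K).
\]
Once $\omega_K\exp(\Lambda T)\le1$, downward induction from $e_K=0$ yields $e_j+\omega_K\le\omega_K\exp(\Lambda(T-t_j))\le1$ for every $j$.  In particular $e_0\to0$.

\medskip\noindent\textbf{Step 4: compare the output with a power of the input.}\quad
Set
\[
L=\max\Bigl\{M,\ R+1,\ 2N,\ \Bigl(\frac{3K}{\lambda\delta\ell}\Bigr)^{1/\alpha}\Bigr\},
\]
so that $\lambda h_jL^\alpha\ge3$ by \eqref{eq:grid}.  With $y=Y_{j+1}$, the step \eqref{eq:euler} reads
\begin{equation}
Y_j=-\lambda h_j\chi_R(|y|)|y|^\alpha y+\bigl[(1-\rho_j)y+\rho_jD_{t_{j+1}}(y)\bigr]+\Delta_j.
\label{eq:step}
\end{equation}
If $|y|\ge L$, the cutoff equals $1$ and each of the last two terms has norm at most $|y|$.  In that case
\[
\frac{|Y_j|}{L}\ge3\Bigl(\frac{|y|}{L}\Bigr)^{1+\alpha}-2\,\frac{|y|}{L}\ge\Bigl(\frac{|y|}{L}\Bigr)^{1+\alpha}.
\]
So the numbers $v_j=\max\{1,|Y_j|/L\}$ always satisfy $v_j\ge v_{j+1}^{1+\alpha}$, the case $|y|<L$ being trivial.  Since $L\ge1$, at every sample point
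\begin{equation}
\max\{1,|Y_0|\}\ge v_0\ge\left(\frac{|X_T|}{L}\right)^{(1+\alpha)^K}.
\label{eq:power}
\end{equation}
Raise this to the power $q$ and average over $X_T$, which is independent of $B$:
\begin{equation}
1+\E\bigl[|Y_0|^q\bigm|B\bigr]\ge\left(\frac{\|X_T\|_{L^r}}{L}\right)^{r},
\qquad r=q(1+\alpha)^K.
\label{eq:moment}
\end{equation}
For each fixed path $B$, the denominator is $O(K^{1/\alpha})$, while the numerator grows exponentially in $K$ by \eqref{eq:gauss}.  The right side thus tends to infinity, and Fatou's lemma gives $\E|Y_0|^q\to\infty$.  Finally, Minkowski's inequality gives
\[
W_p(\Law(Y_0),\nu)\ge\|Y_0\|_{L^p}-\Bigl(\int|x|^p\,d\nu\Bigr)^{1/p}\longrightarrow\infty.
\]
The three named targets lie in $\mathcal P_p(\R^d)$ by \eqref{eq:envelope}.
\end{proof}

\subsection{Further consequences of the proof}

\paragraph{Probability flow.}
The probability flow ODE \cite{song2021sde} has half the drift and no noise.  The zero path is continuous, so the same proof recovers \cite[Corollary~3.3]{zhou2026}.

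\begin{corollary}[The deterministic sampler]
\label{cor:flow}
With $R$ chosen as in Step~2, Theorem~\ref{thm:main} remains true when $B$ is replaced by $0$ and the drifts in \eqref{eq:sde} and \eqref{eq:euler} are halved.
\end{corollary}

\begin{proof}
Step~1 holds with $a/2$ in place of $a$ and with $N=0$.  This makes $H$ smaller, so the same $R$ works in Step~2.  Step~3 applies to the halved field.  In Step~4, replace $\lambda$ and $\rho_j$ by $\lambda/2$ and $\rho_j/2$.
\end{proof}

\paragraph{The rate of divergence.}
The rare event in \cite{zhou2026} gives a lower bound of order $(1+\alpha)^K$ for $\log\E|Y_0^{(K)}|^q$.  Inequality \eqref{eq:moment} gains a factor of $K$ and has the correct leading constant.

\begin{corollary}[Sharp growth of the moments]
\label{cor:rate}
For every $q>0$, as $K\to\infty$,
\[
\log\E|Y_0^{(K)}|^q=q(1+\alpha)^K\Bigl(\frac K2\log(1+\alpha)+O(\log K)\Bigr).
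\]
\end{corollary}

\begin{proof}
Let $r=q(1+\alpha)^K$, and fix $n$ with $\Pp(N\le n)\ge1/2$.  On $\{N\le n\}$ we have $L\le C_1K^{1/\alpha}$ for a deterministic constant $C_1$.  For large $K$, \eqref{eq:moment} and \eqref{eq:gauss} then give
\[
1+\E|Y_0|^q\ge\frac12\left(\frac{c_0\sqrt r}{C_1K^{1/\alpha}}\right)^r.
\]
For the upper bound, put $w_j=\max\{1,H,|Y_j|\}$ and $A=(2+\lambda T)^{1/\alpha}$.  By \eqref{eq:step}, $w_j\le(2+\lambda T)w_{j+1}^{1+\alpha}$, that is, $Aw_j\le(Aw_{j+1})^{1+\alpha}$.  Since $w_K\le1+H$,
\[
\E|Y_0|^q\le\E\bigl[(A(1+H))^r\bigr]\le\bigl(A(1+C_0\sqrt r)\bigr)^r.
\]
Both bounds have logarithm $r\bigl(\frac12\log r+O(\log K)\bigr)$.
\end{proof}

\section{Discussion}

For a fixed noise path, the chain converges from every initial value.  Averaging over the initial value alone is enough to make its moments diverge, and no favorable sequence of noise increments is needed.  The proof of Theorem~\ref{thm:main} uses only that $B$ starts at zero, is continuous, is independent of $X_T$, and has a maximum with all moments.  Of the grids it uses only that the mesh tends to zero and that the smallest step is at least $e^{-o(K)}$, which keeps $L$ subexponential.

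The argument does rely on additive noise and on the Gaussian tail of the initial law, both of which are built into this sampling problem.  It does not replace the theorems of \cite{hjk2011,hjk2013} for multiplicative noise or a deterministic start.  Zhou's results on neural realization and denoiser projection are separate from his main theorem and are not reproved here.

\begin{thebibliography}{99}

\bibitem{zhou2026}
Y. Zhou.
\newblock Score Accuracy Along the Forward Diffusion Does Not Certify Numerical Stability in Diffusion Sampling.
\newblock arXiv:2607.08757, July 2026.  Numbering and comparisons refer to the version with this title.  Also listed as \emph{Small Score and Velocity Estimation Errors Do Not Guarantee Wasserstein Convergence in Diffusion and Flow Matching}.

\bibitem{brosse2026}
N. Brosse and A. S. Dalalyan.
\newblock Universal Local Error and Realized Amplification for the First-Order EDM Predictor.
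\newblock arXiv:2610.10190, 2026.

\bibitem{hjk2011}
M. Hutzenthaler, A. Jentzen, and P. E. Kloeden.
\newblock Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients.
\newblock \emph{Proceedings of the Royal Society A}, 467:1563--1576, 2011.

\bibitem{roberts1996}
G. O. Roberts and R. L. Tweedie.
\newblock Exponential convergence of Langevin distributions and their discrete approximations.
\newblock \emph{Bernoulli}, 2:341--363, 1996.

\bibitem{msh2002}
J. C. Mattingly, A. M. Stuart, and D. J. Higham.
\newblock Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise.
\newblock \emph{Stochastic Processes and their Applications}, 101:185--232, 2002.

\bibitem{hjk2013}
M. Hutzenthaler, A. Jentzen, and P. E. Kloeden.
\newblock Divergence of the multilevel Monte Carlo Euler method for nonlinear stochastic differential equations.
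\newblock \emph{The Annals of Applied Probability}, 23(5):1913--1966, 2013.

\bibitem{liuwu2026}
Z. Liu and X. Wu.
\newblock Moment Divergence of Fully Discrete Euler Approximations for Superlinear SPDEs.
\newblock arXiv:2612.08506, 2026.

\bibitem{doss1977}
H. Doss.
\newblock Liens entre \'equations diff\'erentielles stochastiques et ordinaires.
\newblock \emph{Annales de l'Institut Henri Poincar\'e, Section B}, 13:99--125, 1977.

\bibitem{sussmann1978}
H. J. Sussmann.
\newblock On the gap between deterministic and stochastic ordinary differential equations.
\newblock \emph{The Annals of Probability}, 6:19--41, 1978.

\bibitem{gyongy1998}
I. Gy\"ongy.
\newblock A note on Euler's approximations.
\newblock \emph{Potential Analysis}, 8:205--216, 1998.

\bibitem{hartman}
P. Hartman.
\newblock \emph{Ordinary Differential Equations}.
\newblock Second edition, SIAM, 2002.

\bibitem{song2021sde}
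Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole.
\newblock Score-Based Generative Modeling through Stochastic Differential Equations.
\newblock \emph{International Conference on Learning Representations}, 2021.

\end{thebibliography}
\end{document}
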